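\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}

\title{A polynomial-time estimator for independent component analysis from magnitudes only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}: Independent Component Analysis (ICA) recovers a matrix $A$ from observations of $X=As$, where the sources $s$ are independent. This paper shows that $A$ can still be recovered in polynomial time when the sign of every coordinate of every observation is lost. The source distributions are unknown, Gaussian noise is allowed, and $A$ can be square or overcomplete. Besides the usual nondegeneracy conditions, we require subexponential sources, entries of $A$ of order at most $\delta$, and covariances of size at least $\delta^{2-\gamma}$ along short paths between the coordinates, for some $\gamma>0$. We prove that the exponent 2 is optimal and that the paths cannot be of arbitrary length.

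\section{Introduction}

Independent Component Analysis (ICA) models a $d$-dimensional vector as $X=As$, where $s$ has $n$ independent non-Gaussian components and the mixing matrix $A$ is unknown. When $X$ is observed, $A$ is identifiable \citep{comon} and can be estimated in polynomial time \citep{fjk,agms,gvx}. However, many sensors record only an amplitude or an energy, and the data are then $Y=(|X_1|,\ldots,|X_d|)$. This is also the output of a one-layer generative network with absolute value activation. To our knowledge, it has remained open whether $A$ can be learned from such data, even when $A$ is a random square matrix. There are three obstacles: $i)$ the identification results for nonlinear ICA rely on some form of injectivity \citep{taleb,achard,khemakhem,kivva}, whereas $s\mapsto Y$ is $2^d$-to-one for an invertible $A$; $ii)$ phase retrieval, which restores the signs of each observation, needs a known matrix with more rows than columns \citep{balan}; $iii)$ the moments of $Y$ confound the covariances of $X$ with its higher cumulants. For instance:
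$$
Cov(Y_i^2,Y_j^2)=2\,Cov(X_i,X_j)^2+cum(X_i,X_i,X_j,X_j).
$$
For a random $A$ with entries of order $n^{-1/2}$, both terms are of order $1/n$. The cumulants with four distinct indices, which ICA algorithms use, are only of order $n^{-3/2}$.

A second line of work learns generative networks with Gaussian or rotation invariant latent variables \citep{wu,chen}. In that case, $A$ is determined at best up to a rotation, and there are no sources to separate.

We show that the loss of the signs has only a polynomial cost, under two deterministic conditions. First, no source dominates a coordinate: the entries of $A$ are of order at most $\delta$, for a small $\delta$. Second, every coordinate is linked to a reference coordinate by a short chain of covariances of size at least $\delta^{2-\gamma}$. Then the moments of $X$ of any fixed even order can be estimated from $Y$, up to one fixed change of signs of the coordinates. An accuracy $\epsilon$ requires $\mathrm{poly}(1/\delta,1/\epsilon)\log d$ observations, for any $\epsilon\geq\exp(-\delta^{-\gamma/3})$. Standard tensor methods then give $A$. The conditions hold for Gaussian random matrices, and identification can fail when the covariances are of order $\delta^2$. The main step is to write the observed distribution of a few coordinates as a finite mixture, and to separate its nonparametric components by a quantitative version of Borel's theorem on sums of exponentials.

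Section 2 presents the model. Section 3 explains how the moments of $X$ are identified from $Y$. Section 4 gives examples and shows the limits of identification. The estimator is constructed and analyzed in Section 5, and is compared with earlier work in Section 6. Section 7 lists the remaining questions. The proof of the separation result is given in the Appendix.

\section{The ICA model without signs}

We observe i.i.d. copies of $Y$, where:
\begin{equation}\label{model}
Y=(|X_1|,\ldots,|X_d|),\qquad X=As+\xi,\qquad d\geq2.
\end{equation}
The real matrix $A$ has columns $A_1,\ldots,A_n$. The sources $s_a$ are independent, with mean 0 and variance 1, and satisfy $\E\exp(|s_a|/b)\leq2$ for a constant $b\geq1$. Their distributions are unknown and may differ. The noise $\xi$ is a centered Gaussian vector independent of $s$, with an unknown, possibly zero, covariance matrix. We denote by $\Sigma$ the covariance matrix of $X$, and choose the units so that $\Sigma_{jj}\leq1$ for all $j$.

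Until Section 5.3, the model is used only through the next property.

\begin{Ass}
The vector $X$ is centered and $\Sigma_{jj}\leq1$ for all $j$. For any $v\in\mathbb{R}^d$ with $\|v\|_1\leq1$, there is an analytic function $f_v$ on the disc $|z|\leq1/\delta$ such that:
$$
\E\exp(z\,v'X)=\exp f_v(z),\qquad |f_v(z)|\leq|z|^2 .
$$
\end{Ass}

The function $f_v$ is the cumulant generating function of $v'X$. It has real Taylor coefficients, and $f_v''(0)=v'\Sigma v$.

\begin{prop}\label{flat}
Model \eqref{model} satisfies Assumption 1 for any $\delta\geq8b^3\max_{j,a}|A_{ja}|$.
\end{prop}

\begin{proof}
We have $\E|s_a|^q\leq q!\,b^q$ for $q\geq1$. Hence, for a complex $u$ with $|u|\leq1/(8b^3)$:
$$
|\E e^{us_a}-1|\leq\frac{|u|^2}{2}+\sum_{q\geq3}(b|u|)^q\leq\frac34|u|^2 .
$$
Thus $\log\E e^{us_a}$ is analytic and bounded by $|u|^2$ on this disc. For $|z|\leq1/\delta$, we can take $u=z\,v'A_a$. Summing over $a$ and adding the Gaussian term, we get $|f_v(z)|\leq|z|^2v'\Sigma v\leq|z|^2$.
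\end{proof}

The second assumption involves a constant $\gamma\in(0,1]$ and an integer $w\geq1$.

\begin{Ass}
Let $\rho=\delta^{2-\gamma}$, and join two indices $i\neq j$ when $|\Sigma_{ij}|\geq\rho$. In this graph, some vertex is at distance at most $w$ from all the others.
\end{Ass}

The numbers $\delta,\gamma,w$ are known, but the graph is not.

\section{Identification of the signed moments}

Let us call sign matrix a diagonal matrix with entries $\pm1$. If $D$ is a sign matrix, then $X$ and $DX$ have the same magnitudes. Our target is therefore the set of even order moments of $DX$, for one $D$ common to all these moments. We will select $D$ by requiring positive covariances along a spanning tree. The same normalization is used for the kernel of a determinantal point process by \citet{rising} and, with a star centered at a reference variable, by \citet{gl}.

\subsection{A mixture representation}

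Let $J$ be a set of at least two indices, and $M=2^{|J|}$. Let $v$ be supported on $J$, with $\|v\|_1\leq1$. For $\sigma\in\{-1,1\}^J$, we denote by $\sigma v$ the vector with entries $\sigma_jv_j$. Since $\cosh$ is even, we have:
\begin{equation}\label{mixture}
\Phi_v(z):=\E\prod_{j\in J}\cosh(zv_jY_j)=\frac1M\sum_{\sigma\in\{-1,1\}^J}\exp f_{\sigma v}(z).
\end{equation}
The left hand side can be estimated from the data. The right hand side is the moment generating function of a mixture of $M$ unknown distributions, with variances:
$$
V_\sigma(v)=(\sigma v)'\Sigma(\sigma v)=V_{-\sigma}(v).
$$
The next proposition shows that components with different variances cannot compensate each other. From now on, for a function $F$, we write $\|F\|=\max_{|z|\leq1}|F(z)|$.

\begin{prop}\label{separation}
For any integer $N\geq2$ and any $\alpha>0$, there is a constant $K=K(N,\alpha)\geq1$ with the following property. Let $r\geq2$, $L\geq\log r$ and $\Delta\geq KL/r^2$. Let $h_1,\ldots,h_N$ be analytic on $|z|\leq r^{1+\alpha}$, with $|h_j(z)|\leq1+2|z|^2$. Let $I\subseteq\{1,\ldots,N\}$ be such that:
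$$
|h_i''(0)-h_j''(0)|\geq\Delta,\qquad\forall i\in I,\ j\notin I.
$$
Then, for any $c_1,\ldots,c_N\in\{-1,1\}$:
$$
\Big\|\sum_{j=1}^Nc_je^{h_j}\Big\|\leq e^{-KL}\quad\Longrightarrow\quad\Big\|\sum_{j\in I}c_je^{h_j}\Big\|\leq e^{-L}.
$$
\end{prop}

\begin{proof}
The proof is in the Appendix.
\end{proof}

The constant $K$ depends neither on $r$ nor on $L$. This is what will make the sample size polynomial. As a consequence, two close mixtures have close components.

\begin{coro}\label{two}
Let $r\geq2$. Let $f_1,\ldots,f_M$ and $g_1,\ldots,g_M$, with $M\geq4$, be analytic and bounded by $1+2|z|^2$ on $|z|\leq r^{1+\alpha}$. Assume that they vanish at $0$ and have real Taylor coefficients, and number each list by decreasing second derivative at $0$. Let $K\geq K(2M,\alpha)$, and assume that:
\begin{equation}\label{conditions}
L\geq\log r,\qquad\Delta r^2\geq(2M+1)KL,\qquad\Big\|\sum_{l=1}^Me^{f_l}-\sum_{l=1}^Me^{g_l}\Big\|\leq e^{-KL}.
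\end{equation}
Then:
\begin{itemize}
\item[$i)$] $|f_l''(0)-g_l''(0)|\leq\Delta$ for all $l$;
\item[$ii)$] if $f_2''(0)-f_3''(0)\geq\Delta$, then $\|e^{f_1}+e^{f_2}-e^{g_1}-e^{g_2}\|\leq e^{-L}$.
\end{itemize}
\end{coro}

\begin{proof}
Any open interval of length at least $\Delta$ has an open subinterval of length $\Delta/(2M+1)$ that contains none of the $2M$ second derivatives. Let us apply Proposition \ref{separation}, with $I$ the set of functions whose second derivative lies above this subinterval. The corresponding partial sums of the $e^{f_l}$ and of the $e^{g_l}$ differ by at most $e^{-L}<1$. At $z=0$, these partial sums are integers. Therefore they have the same number of terms.

If $f_l''(0)>g_l''(0)+\Delta$, we choose the subinterval between these two numbers. At least $l$ of the $f$'s and at most $l-1$ of the $g$'s lie above it, a contradiction. The opposite case is symmetric, which proves $i)$. For $ii)$, we choose the subinterval between $f_3''(0)$ and $f_2''(0)$. The functions above it are $f_1,f_2$ and two of the $g$'s, which must be $g_1,g_2$.
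\end{proof}

\subsection{From one component to the moments}

Suppose that the largest variance in \eqref{mixture} is attained only at $\sigma$ and $-\sigma$, with a gap $\Delta$. Then Corollary \ref{two} isolates the function:
$$
\tfrac12\big(e^{f_{\sigma v}(z)}+e^{f_{-\sigma v}(z)}\big)=\sum_{q\text{ even}}\phi_q(v)z^q,\qquad\phi_q(v)=\frac{1}{q!}\E\big[((\sigma v)'X)^q\big].
$$
The pattern $\sigma$ is unknown, but it does not change under a small variation of $v$. Since $\phi_q$ is a polynomial of degree $q$, its finite differences of order $q$ give its derivatives exactly. Thus, for $j_1,\ldots,j_q\in J$, not necessarily distinct, and any $\tau>0$:
\begin{equation}\label{polarization}
\E\prod_{u=1}^q\sigma_{j_u}X_{j_u}=\tau^{-q}\sum_{B\subseteq\{1,\ldots,q\}}(-1)^{q-|B|}\phi_q\Big(v+\tau\sum_{u\in B}e_{j_u}\Big),
\end{equation}
where the $e_j$ are the coordinate vectors. It remains to find vectors $v$ with a gap.

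\begin{prop}\label{grid}
Let $|J|\leq k$, $m=4^{k+2}$ and $\eta=1/(2km)$. Assume that $J$ has a spanning tree whose edges satisfy $|\Sigma_{ij}|\geq\rho/4$. Then at least three quarters of the vectors $v\in\{\eta,2\eta,\ldots,m\eta\}^J$ satisfy:
$$
|V_\sigma(v)-V_{\tilde\sigma}(v)|\geq\rho\eta^2/4,\qquad\text{whenever }\tilde\sigma\neq\pm\sigma.
$$
\end{prop}

\begin{proof}
If $\tilde\sigma\neq\pm\sigma$, some edge $\{i,j\}$ of the tree has $\sigma_i\sigma_j=-\tilde\sigma_i\tilde\sigma_j$. The square terms cancel in $V_\sigma-V_{\tilde\sigma}$, so this difference equals $v_i(cv_j+c_1)+c_2$. Here $|c|=4|\Sigma_{ij}|\geq\rho$, the term $c_1$ does not depend on $v_i,v_j$, and $c_2$ does not depend on $v_i$.

Fix the other coordinates. At most one value of $v_j$ gives $|cv_j+c_1|<\rho\eta/2$. For each other value of $v_j$, at most one value of $v_i$ gives a difference smaller than $\rho\eta^2/4$ in modulus. Hence each pair $(\sigma,\tilde\sigma)$ excludes a fraction at most $2/m$ of the grid, and there are at most $4^k$ pairs.
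\end{proof}

\section{The scope of the identification conditions}

Let us first give two families of models, without noise, that satisfy both assumptions.

\begin{exm}\label{random}
Let $n\leq d\leq n^{O(1)}$ and $A=A^0+tZ$, where $Z$ has i.i.d. standard normal entries and $A^0$ is deterministic, with entries $O(n^{-1/2})$. Assume that $n^{-1+\gamma}\leq t$ for some $\gamma\in(0,1/2)$, and that the squared norm of each row of $A$ has expectation $1/2$. This includes the Gaussian matrix, for which $A^0=0$. It also includes perturbations of a scaled Hadamard matrix whose relative size tends to zero.

With probability tending to 1, all the rows have norm in $[1/2,1]$, and Assumption 1 holds with $\delta=O(\sqrt{\log n/n})$. Then $\rho=o(t)$. Given rows $1$ and $j$, the covariances $\Sigma_{1i}$ and $\Sigma_{ij}$ are Gaussian, with standard deviations at least $t/2$. Both exceed $t/20$ in modulus with probability at least $1/2$, independently over $i\notin\{1,j\}$. By a union bound over $j$, Assumption 2 holds with $w=2$, with probability tending to 1.
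\end{exm}

\begin{exm}
Let $A$ be any matrix with entries between $1/(2\sqrt n)$ and $1/\sqrt n$. Then we can take $\delta=8b^3/\sqrt n$, and all the covariances are at least $1/4$. For large $n$, Assumption 2 holds with $\gamma=w=1$.
\end{exm}

The next proposition shows that the exponent in Assumption 2 cannot exceed 2, and that the bound on the distances cannot be replaced by connectedness.

\begin{prop}\label{sharp}
$i)$ For any small $\delta$, there are two models \eqref{model} with $d=n=2$, invertible mixing matrices and sources of nonzero fourth cumulant, that satisfy Assumption 1 and $\Sigma_{12}\geq\delta^2/1400$. They give the same distribution to $Y$. Their values of $|\Sigma_{12}|$ differ, and so do their column directions, even up to signs and permutation.

$ii)$ For any $d\geq5$, there are two Gaussian vectors $X^+,X^-$ that satisfy Assumption 1 for all $\delta$, and whose covariances are at least $1/20$ in modulus along a cycle through all the indices. For any sign matrix $D$, some entry of $\Sigma^+-D\Sigma^-D$ is at least $1/10$ in modulus. The total variation distance between the distributions of $Y^+$ and $Y^-$ is at most $3\cdot5^{-d}$.
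\end{prop}

\begin{proof}
$i)$ Let the sources be uniform on $\{-1,1\}$, so that $b=3/2$ is admissible. Let $\xi\sim N(0,I_2/2)$ and $t=\delta/81$, and consider:
$$
A=t\begin{pmatrix}2&1\\3&1\end{pmatrix},\qquad\tilde A=t\begin{pmatrix}2&1\\1&3\end{pmatrix}.
$$
Proposition \ref{flat} gives Assumption 1, and the covariances are $7t^2$ and $5t^2$. In both models, the vector of magnitudes before noise is $t(3,4)$ if $s_1=s_2$, and $t(1,2)$ otherwise. The coordinates of $\xi$ are independent and symmetric, so the distribution of $Y$ given $s$ depends on this vector only.

$ii)$ Let $H^+$ be the adjacency matrix of the cycle of length $d$, and let $H^-$ be obtained by changing the sign of one edge. Set $\Sigma^\pm=\frac12(I_d-H^\pm/8)^{-1}$, whose diagonal entries are at most $2/3$. By the Neumann series, the entry of $2\Sigma^\pm$ on an edge is within $\sum_{q\geq3}4^{-q}=1/48$ of that of $H^\pm/8$. Thus the covariances on the edges exceed $1/20$ in modulus and have the signs of $H^\pm$. The product of these signs around the cycle is not affected by $D$, which gives the lower bound $1/10$.

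With respect to the distribution of $d$ independent standard half-normal variables, $\sqrt2Y^\pm$ has a density proportional to:
$$
\prod_{i=1}^d\cosh(y_iy_{i+1}/8)\pm\prod_{i=1}^d\sinh(y_iy_{i+1}/8),\qquad y_{d+1}=y_1.
$$
The first product is at least 1. Since $\sinh x\leq xe^x$, the second is at most $\prod_i(y_i^2e^{y_i^2/8}/8)$, whose integral is $[(4/3)^{3/2}/8]^d\leq5^{-d}$. After normalization, the total variation distance is at most $2\cdot5^{-d}/(1-5^{-d})$.
\end{proof}

Part $ii)$ is the counterpart of the cycle example of \citet{urschel} for determinantal point processes.

\section{Statistical inference}

We fix an even integer $p\geq2$, which is the largest order of the moments to be estimated, and set $k=pw+2$. In Sections 5.1 and 5.2, the positive constants $C$ and $\delta_0$ depend only on $\gamma,w,p$, and may change from line to line. We also set:
$$
r=\delta^{-1+\gamma/4},\qquad R=\delta^{-1+\gamma/8}.
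$$
Then $R=r^{1+\alpha}$, where $\alpha>0$ depends on $\gamma$ only.

\subsection{Fitting the mixture by linear programming}

Fitting \eqref{mixture} is a nonconvex problem in infinite dimension. However, a polynomial of bounded degree approximates each $f_{\sigma v}$ within a small constant on $|z|\leq2R$. We can enumerate these polynomials, and the remaining correction enters linearly.

More precisely, let $q_0=\lceil16/\gamma\rceil$. Let $\mathcal N$ be the set of polynomials $\sum_{q=2}^{q_0}c_qz^q$ such that $|c_q|\leq\delta^{q-2}$ and $c_q$ is an integer multiple of $(2R)^{-q}/(20q_0)$. This set has at most $\delta^{-C}$ elements.

Let $2\leq|J|\leq k$, let $Q\geq1$ be an integer, and let $\hat\Phi_{v,0},\ldots,\hat\Phi_{v,Q}$ be estimates of the first Taylor coefficients of $\Phi_v$. For each $(P_1,\ldots,P_M)\in\mathcal N^M$, we look for real polynomials $u_l(z)=1+\sum_{q=1}^Qu_{lq}z^q$ such that:
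\begin{equation}\label{lp}
|u_{lq}|\leq\tfrac12(2R)^{-q},\qquad\Big|[z^q]\Big(\frac1M\sum_{l=1}^Mu_le^{P_l}\Big)-\hat\Phi_{v,q}\Big|\leq2^{-Q},\qquad\forall l,\ \forall q\leq Q,
\end{equation}
where $[z^q]$ denotes the coefficient of $z^q$. This is a linear program. We stop at the first feasible one, and call the functions $g_l=P_l+\log u_l$ the \emph{fit} at $v$. They are numbered by decreasing $g_l''(0)$.

\begin{prop}\label{fit}
Let Assumption 1 hold with $\delta\leq\delta_0$, and let each $\hat\Phi_{v,q}$ have an error at most $2^{-Q-1}$. Then a fit exists. The functions of any fit vanish at $0$, have real Taylor coefficients, and are analytic and bounded by $1+2|z|^2$ on $|z|\leq R$. Moreover:
$$
\Big\|\sum_{l=1}^Me^{g_l}-\sum_\sigma e^{f_{\sigma v}}\Big\|\leq C\,2^{-Q/2}.
$$
\end{prop}

\begin{proof}
Let $f=f_{\sigma v}$. By Cauchy's inequality, its coefficient of order $q\geq2$ is at most $\delta^{q-2}$ in modulus. For small $\delta$ and $|z|\leq2R$, the terms of order larger than $q_0$ sum to at most:
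$$
\delta^{-2}\sum_{q>q_0}(2\delta^{\gamma/8})^q\leq2^{q_0+2}\delta^{\gamma/8}\leq1/20 .
$$
By rounding the other coefficients toward zero, we get $P\in\mathcal N$ with $|f-P|\leq1/10$ on this disc. Then $|e^{f-P}-1|\leq1/4$ on this disc, and the coefficient of order $q\geq1$ of $e^{f-P}$ is at most $(2R)^{-q}/4$ in modulus. Let $u$ be the Taylor polynomial of degree $Q$ of $e^{f-P}$. The functions $ue^P$ and $e^f$ have the same coefficients up to order $Q$. Making this choice for each $\sigma$, we satisfy \eqref{lp}.

Conversely, consider any solution of \eqref{lp}. On $|z|\leq R$, we have $|u_l-1|\leq1/2$, so that $\log u_l$ is analytic and bounded by 1. We also have $|P_l(z)|\leq2|z|^2$, because $\delta R\leq1/2$. The two sums in the statement are bounded by $Me^9$ on $|z|\leq2$. Hence the terms of order larger than $Q$ contribute at most $2Me^92^{-Q}$ to the norm of their difference. The other terms contribute at most $2M(Q+1)2^{-Q}$.
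\end{proof}

The solution built in this proof meets all the constraints with a factor 2 to spare. Thus the inputs of the linear programs can be rounded to $\mathrm{poly}(Q,\log(1/\delta))$ bits.

\subsection{Estimation of the moments}

We can now state the main result.

\begin{prop}\label{main}
Let Assumptions 1 and 2 hold with $\delta\leq\delta_0$. Let $\exp(-\delta^{-\gamma/3})\leq\epsilon\leq1$ and $0<\beta<1/2$. There is an estimator $\hat\mu$, based on
$$
T=\lceil(\delta\epsilon)^{-C}\log(d/\beta)\rceil
$$
observations of $Y$ and computed in time $d^p\,\mathrm{poly}(T)$, with the following property. With probability at least $1-\beta$, there is a sign matrix $D$ such that:
$$
\Big|\hat\mu_{j_1,\ldots,j_q}-\E\prod_{u=1}^q(DX)_{j_u}\Big|\leq\epsilon,
$$
for all even $q\leq p$ and all indices $j_1,\ldots,j_q$.
\end{prop}

\begin{proof}
Let $m,\eta$ be as in Proposition \ref{grid}. Let $K$ be the largest of the constants $K(2M,\alpha)$ with $M\leq2^k$. We set:
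$$
\Delta=\frac{\rho\eta^2}{8},\qquad\tau=\frac{\Delta}{4p},\qquad L=\log\frac{8(2/\tau)^p}{\epsilon\rho}.
$$
Then $\log r\leq L\leq C\log(1/(\delta\epsilon))\leq C\delta^{-\gamma/3}$, while $\Delta r^2=\eta^2\delta^{-\gamma/2}/8$. Hence the first two conditions in \eqref{conditions} hold for $\delta\leq\delta_0$. Let $Q$ be the smallest positive integer for which the bound of Proposition \ref{fit} is at most $e^{-KL}$. We have $2^Q\leq(\delta\epsilon)^{-C}$.

\paragraph{Step 1: the sample moments.}
We use two kinds of vectors $v$. The first are the vectors $(e_i+e_j)/2$, with $i\neq j$. The second are the points of a grid $\{\eta,\ldots,m\eta\}^J$, with $2\leq|J|\leq k$, shifted by $\tau$ times a sum of at most $p$ vectors $e_j$, $j\in J$. This list does not depend on the data and has at most $Cd^k$ elements, all with $\|v\|_1\leq1$.

Each Taylor coefficient of $\prod_j\cosh(zv_jY_j)$ lies between 0 and $\prod_j\cosh(v_jY_j)$. Since $\cosh^2x\leq\cosh2x$, its second moment is at most $\Phi_v(2)\leq e^4$. By Chebyshev's inequality, its average over $C4^Q$ observations is within $2^{-Q-1}$ of its expectation with probability at least $3/4$. We define $\hat\Phi_{v,q}$ as the median of $C\log(d(Q+1)/\beta)$ independent averages. By Hoeffding's inequality and a union bound, all these estimates have errors at most $2^{-Q-1}$, with probability at least $1-\beta$. This requires at most $T$ observations.

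The rest of the proof takes place on this event. By Proposition \ref{fit}, Corollary \ref{two} applies to the fit at each $v$ of the list. The estimates and the fits are computed only when they are needed.

\paragraph{Step 2: the tree.}
For $v=(e_i+e_j)/2$, the largest and the smallest of the four variances differ by $|\Sigma_{ij}|$. By Corollary \ref{two} $i)$, the number $g_1''(0)-g_4''(0)$ estimates $|\Sigma_{ij}|$ within $2\Delta\leq\rho/4$. We join $i$ and $j$ when this estimate is at least $\rho/2$. The resulting graph contains the graph of Assumption 2, and its edges satisfy $|\Sigma_{ij}|\geq\rho/4$.

Thus some vertex $o$ is the root of a spanning tree of depth at most $w$. A breadth-first search from any vertex at the same or a smaller maximal distance gives such a tree.\footnote{Trying all the roots costs $O(d^3)$ operations. To stay within the announced time when $p=2$, we can take any root, since all the distances are at most $2w$, and run the proof with $2w$ in place of $w$.} We define $D$ by $D_{oo}=1$ and $D_{ii}D_{jj}\Sigma_{ij}>0$ on the edges of the tree.

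\paragraph{Step 3: the moments, up to unknown signs.}
Fix $j_1,\ldots,j_q$. Let $J$ consist of the paths in the tree from $o$ to these indices, together with one child of $o$. Then $2\leq|J|\leq k$. Let us call a point $v^0$ of the grid on $J$ good if it satisfies the conclusion of Proposition \ref{grid}. At a good point, the largest variance is attained at a single pair $\pm\sigma$, with a gap of at least $2\Delta$.

If $\|v-v^0\|_1\leq p\tau=\Delta/4$, each variance moves by at most $2\|v-v^0\|_1\leq\Delta/2$. Therefore the same pair $\pm\sigma$ has the largest variance at $v$, with a gap of at least $\Delta$. By Corollary \ref{two} $ii)$, the number $[z^q](e^{g_1}+e^{g_2})/2$ is within $e^{-L}$ of $\phi_q(v)$. By \eqref{polarization}, we obtain $\E\prod_u\sigma_{j_u}X_{j_u}$ with an error at most:
$$
(2/\tau)^pe^{-L}=\epsilon\rho/8 .
$$
From the same point $v^0$, we obtain $\sigma_i\sigma_j\Sigma_{ij}$ for all $i,j\in J$, with the same $\sigma$ and the same bound on the error.

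\paragraph{Step 4: the signs.}
On an edge of the tree, $|\Sigma_{ij}|\geq\rho/4$. Hence the estimate of $\sigma_i\sigma_j\Sigma_{ij}$ has the correct sign, which is $\sigma_i\sigma_jD_{ii}D_{jj}$. The product of these signs along the path from $o$ to $j$ is $\chi_j=\sigma_o\sigma_jD_{jj}$. Since $q$ is even:
$$
\Big(\prod_{u=1}^q\chi_{j_u}\Big)\,\E\prod_{u=1}^q\sigma_{j_u}X_{j_u}=\E\prod_{u=1}^q(DX)_{j_u}.
$$
Thus each good point gives an estimate of the right hand side within $\epsilon$. We perform this computation at every point of the grid, and define $\hat\mu_{j_1,\ldots,j_q}$ as the median of the results. Its error is at most $\epsilon$, because at least three quarters of the points are good.

Finally, each moment requires a bounded number of fits. Each fit requires $T\,\mathrm{poly}(Q)$ operations on the data, and at most $\delta^{-C}$ linear programs of size $\mathrm{poly}(Q)$. This gives the running time.
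\end{proof}

\subsection{Estimation of the mixing matrix}

We now add the usual nondegeneracy condition of ICA, for a fixed integer $\ell\geq1$ and some $\lambda\in(0,1]$. The number $n$ of sources is known.

\begin{Ass}
The $d^\ell\times n$ matrix with columns $A_a^{\otimes\ell}$ has its $n$-th singular value at least $\lambda$. The cumulant $\kappa_a$ of order $2\ell+2$ of each source satisfies $|\kappa_a|\geq\lambda$. If $\ell\geq2$, the sources are symmetric.
\end{Ass}

The case $\ell=1$ covers matrices of full column rank. Larger values of $\ell$ allow more sources than coordinates. As usual with unknown Gaussian noise, the target is the set of column directions.

\begin{coro}\label{ica}
Consider model \eqref{model} under Assumptions 2 and 3. Let $0<\epsilon\leq1$, and assume that:
$$
8b^3\max_{j,a}|A_{ja}|\leq\delta\leq\delta_1,\qquad\log\frac{dn}{\lambda\epsilon}\leq\delta^{-\gamma/4},
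$$
where $\delta_1>0$ depends only on $\gamma,w,\ell,b$. Then, with sample size and time polynomial in $dn/(\lambda\epsilon)$, we can compute vectors $\hat A_1,\ldots,\hat A_n$ with the following property. With probability at least $0.9$, there are a sign matrix $D$ and a permutation $\pi$ such that:
$$
\min_\pm\Big\|\hat A_{\pi(a)}\pm\frac{DA_a}{\|A_a\|_2}\Big\|_2\leq\epsilon,\qquad\forall a=1,\ldots,n.
$$
\end{coro}

\begin{proof}
We use the stability of Jennrich's algorithm (\citealp[Section 2]{bcmv}; see also \citealp{gvx}). Consider a tensor $\sum_ax_a\otimes y_a\otimes z_a$ whose dimensions are at most $\Gamma$. Assume that the matrices $(x_a)$ and $(y_a)$ have full column rank and condition numbers at most $\Gamma$, that all the vectors have norms in $[1/\Gamma,\Gamma]$, and that the unit vectors $z_a/\|z_a\|_2$ are at distance at least $1/\Gamma$ from each other and from each other's opposites. Then, given the entries within $\epsilon'/\mathrm{poly}(\Gamma)$, a randomized polynomial-time algorithm returns all the rank one terms within $\epsilon'$, with probability at least $0.95$.

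Let $B=dn/(\lambda\epsilon)$ and $\bar A=DA$. The cumulant tensor of order $2\ell+2$ of $DX$ is:
\begin{equation}\label{tensor}
\sum_{a=1}^n\bar A_a^{\otimes\ell}\otimes\bar A_a^{\otimes\ell}\otimes\kappa_a\bar A_a^{\otimes2}.
\end{equation}
We have $\lambda\leq\|A_a\|_2\leq\sqrt d$, and $|\kappa_a|$ is bounded in terms of $b$ and $\ell$. After normalization of its columns, the matrix of Assumption 3 has its smallest singular value at least $\lambda d^{-\ell/2}$. Hence the directions of two columns of $A$ are at distance at least $\lambda d^{-\ell/2}/\ell$, whatever their signs, and the same holds for their tensor squares. Thus \eqref{tensor} satisfies the conditions above with $\Gamma=B^{O(1)}$.

Each rank one term has norm at least $B^{-O(1)}$. When it is arranged as a matrix with $d$ rows, its left singular vector is $\pm\bar A_a/\|A_a\|_2$. It is therefore enough to know the entries of \eqref{tensor} within $B^{-O(1)}$.

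These entries are fixed polynomials in the even order moments of $DX$. This holds for $\ell=1$ because $X$ is centered, and for $\ell\geq2$ because its odd moments vanish. By Assumption 1, the moments are bounded by a constant. Hence it is enough to apply Proposition \ref{main} with $p=2\ell+2$, $\beta=0.05$ and accuracy $B^{-C_1}$, for a large constant $C_1$. This accuracy is admissible, since $C_1\log B\leq C_1\delta^{-\gamma/4}\leq\delta^{-\gamma/3}$ for small $\delta_1$. The cost is polynomial in $B$, since $\delta\geq\lambda/\sqrt d$.
\end{proof}

\begin{rem}
In Example \ref{random}, the smallest singular value of $A$ is at least $n^{-O(1)}$, with probability tending to 1 \citep{sst}. Suppose that the fourth cumulants of the sources are bounded away from zero. Then the column directions of a square Gaussian mixing matrix are learned from magnitudes in time $\mathrm{poly}(n,1/\epsilon)$, for all $\epsilon\geq\exp(-n^c)$, where $c>0$ is an absolute constant.
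\end{rem}

\begin{rem}
For $\lambda$ and $\epsilon$ inverse polynomial in $dn$, Corollary \ref{ica} only requires $\delta\leq1/\mathrm{polylog}(dn)$. It can thus apply when each coordinate mixes only polylogarithmically many sources.
\end{rem}

\section{Comparison with the literature}

\subsection{Nonlinear ICA and generative networks}

The post-nonlinear model of \citet{taleb} applies an unknown function to each coordinate of $As$. Its identification theory assumes that these functions are invertible \citep{achard}. \citet{khemakhem} assume an injective mixing function. \citet{kivva} weaken this to injectivity over some region of the observation space, for Gaussian mixture latent variables. In our model the nonlinearity is known, but it is injective over no region, since $s$ and $-s$ give the same noiseless observation.

\citet{wu} learn one-layer ReLU networks with Gaussian latent variables, where only $AA'$ can be identified. \citet{chen} learn smoothed polynomial transformations of rotation invariant variables, when the number of outputs is at least quadratic in the latent dimension. Corollary \ref{ica} allows $d\leq n$ and unknown source distributions, and recovers the individual columns. \citet{tillmann} learn a dictionary from magnitudes by alternating minimization. Their guarantee is convergence to a stationary point.

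\subsection{Mixtures and sums of exponentials}

Following a mixture component across nearby projections, as in Step 3, is an idea of \citet{kmv}, who use it for Gaussian mixtures. Our components are nonparametric. For other nonparametric classes, even two components can require a superpolynomial sample size \citep{aragam}. Here the polynomial rate comes from the absence of zeros in Assumption 1. This assumption is a form of the cumulant condition of \citet{saulis}, and related conditions are used to prove central limit theorems \citep{michelen}. A normal approximation would not be sufficient for our purpose, since $A$ is identified by the deviation from normality.

Proposition \ref{separation} is modeled on the theorem of \citet{borel} on vanishing sums of exponentials of entire functions, which \citet{bloch} and \citet{cartan} extended to a disc. The elimination of terms by Wronskians and the minimum modulus estimate in the Appendix are classical. The version needed here differs in that the sum is only small, and only on the unit disc, whereas the exponents become distinguishable at the much larger radius $r$.

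\section{Concluding remarks}

The signs of the observations are not needed for ICA, provided that no source dominates a coordinate and that the coordinates are linked by short chains of covariances. The size required of these covariances is $\delta^2$, up to an arbitrarily small change in the exponent. Since Proposition \ref{main} uses only Assumptions 1 and 2, it can precede any stable estimator based on even order moments.

Our results have three limitations. The exponent $C$ is obtained by contradiction, and we give no numerical value for it. The accuracy is limited to $\exp(-\delta^{-\gamma/3})$, so we do not prove exact identification for a fixed matrix. Finally, the observations are real. With complex observations, the mixture \eqref{mixture} has a continuum of components, and Proposition \ref{separation} does not apply.

\begin{thebibliography}{99}

\bibitem[Achard and Jutten(2005)]{achard} Achard, S. and Jutten, C. (2005). Identifiability of post-nonlinear mixtures. \emph{IEEE Signal Processing Letters}, 12.

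\bibitem[Aragam and Tai(2022)]{aragam} Aragam, B. and Tai, W. M. (2022). Tight bounds on the hardness of learning simple nonparametric mixtures. arXiv:2203.15150.

\bibitem[Arora et~al.(2012)]{agms} Arora, S., Ge, R., Moitra, A., and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349.

\bibitem[Balan et~al.(2006)]{balan} Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. \emph{Applied and Computational Harmonic Analysis}, 20.

\bibitem[Bhaskara et~al.(2014)]{bcmv} Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. In \emph{STOC}.

\bibitem[Bloch(1926)]{bloch} Bloch, A. (1926). Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 43.

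\bibitem[Borel(1897)]{borel} Borel, E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Mathematica}, 20.

\bibitem[Cartan(1928)]{cartan} Cartan, H. (1928). Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 45.

\bibitem[Chen et~al.(2023)]{chen} Chen, S., Li, J., Li, Y., and Zhang, A. R. (2023). Learning polynomial transformations via generalized tensor decompositions. In \emph{STOC}.

\bibitem[Comon(1994)]{comon} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing}, 36.

\bibitem[Frieze et~al.(1996)]{fjk} Frieze, A., Jerrum, M., and Kannan, R. (1996). Learning linear transformations. In \emph{FOCS}.

\bibitem[Gouri\'eroux and Lu(2025)]{gl} Gouri\'eroux, C. and Lu, Y. (2025). A simple estimator of the correlation kernel matrix of a determinantal point process. arXiv preprint.

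\bibitem[Goyal et~al.(2014)]{gvx} Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. In \emph{STOC}.

\bibitem[Kalai et~al.(2010)]{kmv} Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In \emph{STOC}.

\bibitem[Khemakhem et~al.(2020)]{khemakhem} Khemakhem, I., Kingma, D., Monti, R., and Hyv\"arinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. In \emph{AISTATS}.

\bibitem[Kivva et~al.(2022)]{kivva} Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. In \emph{NeurIPS}.

\bibitem[Michelen and Sahasrabudhe(2019)]{michelen} Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv preprint.

\bibitem[Rising et~al.(2015)]{rising} Rising, J., Kulesza, A., and Taskar, B. (2015). An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra and its Applications}, 473.

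\bibitem[Sankar et~al.(2006)]{sst} Sankar, A., Spielman, D. A., and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 28.

\bibitem[Saulis and Statulevi\v{c}ius(1991)]{saulis} Saulis, L. and Statulevi\v{c}ius, V. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.

\bibitem[Taleb and Jutten(1999)]{taleb} Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. \emph{IEEE Transactions on Signal Processing}, 47.

\bibitem[Tillmann et~al.(2016)]{tillmann} Tillmann, A. M., Eldar, Y. C., and Mairal, J. (2016). DOLPHIn: dictionary learning for phase retrieval. \emph{IEEE Transactions on Signal Processing}, 64.

\bibitem[Urschel et~al.(2017)]{urschel} Urschel, J., Brunel, V.-E., Moitra, A., and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. In \emph{ICML}.

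\bibitem[Wu et~al.(2019)]{wu} Wu, S., Dimakis, A. G., and Sanghavi, S. (2019). Learning distributions generated by one-layer ReLU networks. In \emph{NeurIPS}.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{separation}}

Suppose that no constant $K$ is suitable. Then there is a counterexample for each $K=\nu=1,2,\ldots$. Along a subsequence, $I$ and the signs $c_j$ are fixed. Neither $I$ nor its complement is empty, since the implication is trivial in these cases. All the other objects depend on $\nu$, which we omit, and the notation $O(\cdot)$ refers to $\nu\to\infty$. We have:
\begin{equation}\label{diverge}
\Delta r^2/L\longrightarrow\infty.
\end{equation}
Cauchy's inequality gives $|h_j''(0)|\leq6$. Hence $\Delta\leq12$, and both $r$ and $L$ tend to infinity.

We say that a sequence of functions is \emph{moderate} if, for some fixed $\alpha'>0$, it is analytic and bounded by $e^{O(L)}$ on $|z|\leq r^{1+\alpha'}$. The $h_j$ are moderate, because $L\geq\log r$. Sums, products and derivatives of moderate functions are moderate, with a smaller $\alpha'$ if necessary. An \emph{exponential sum} is a sequence:
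$$
F=\sum_{j\in S}a_je^{h_j},\qquad S\subseteq\{1,\ldots,N\},
$$
with moderate coefficients $a_j$. We denote by $F_I$ the partial sum over $S\cap I$. On $|z|\leq4$, the functions $e^{\pm h_j}$ are bounded by a constant, and therefore $F$ is bounded by $e^{O(L)}$.

A sequence $F$ is \emph{negligible} on a set if $L^{-1}\log\sup|F|\to-\infty$, where the supremum is taken over this set. When no set is specified, it is the unit disc. We will use two facts.

\paragraph{Fact 1.} \emph{A negligible exponential sum is negligible on $|z|\leq3$, and its derivative is negligible. A negligible moderate function is negligible on $|z|\leq2r$.}

The first statement follows from Hadamard's three circles theorem with radii $1,3,4$, and from Cauchy's inequality. For the second, we use the radii $1,2r,r^{1+\alpha'}$. The weight of the unit circle in Hadamard's inequality is then $1-\log(2r)/\log(r^{1+\alpha'})$, which tends to $\alpha'/(1+\alpha')>0$.

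\paragraph{Fact 2.} \emph{Let $t=1$ or $t=r$. Let $G_1,G_2$ be analytic and bounded by $e^{O(L)}$ on $|z|\leq4t$, with $\|G_i\|\geq e^{-O(L)}$. Then there is a circle $|z|=x$, with $t\leq x\leq2t$, on which both $|G_1|$ and $|G_2|$ are at least $e^{-O(L)}$.}

After rescaling, we can take $t=1$. Let $G$ be one of the two functions, and let $z_0$ be such that $|z_0|\leq1$ and $|G(z_0)|\geq e^{-O(L)}$. In the disc of radius 4, the Blaschke factor of a zero $\zeta$ with $|\zeta|\leq3$ has modulus at most $16/19$ at $z_0$. Hence $G$ has $O(L)$ such zeros, counted with multiplicity.

Let $P$ be the monic polynomial with these zeros. We have $|P|\geq1$ on $|z|=4$, and $|P(z_0)|\leq e^{O(L)}$. Thus $\log|G/P|$ is harmonic on $|z|<3$, is at most $O(L)$ there, and is at least $-O(L)$ at $z_0$. By Harnack's inequality, it is at least $-O(L)$ on $|z|\leq2$.

Finally, $|z-\zeta|\geq\min(1,|x-|\zeta||)$ on the circle $|z|=x$, and:
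$$
\int_1^2\log\min(1,|x-|\zeta||)\,dx\geq-2 .
$$
We sum this inequality over the zeros of both functions. For some $x\in[1,2]$, both polynomials are then at least $e^{-O(L)}$ in modulus on $|z|=x$. This proves Fact 2.

\paragraph{The induction.} We now prove that, along any subsequence, \emph{if an exponential sum $F$ is negligible, then $F_I$ is negligible}. This contradicts the choice of the counterexamples, for which $\|F\|\leq e^{-\nu L}$ and $\|F_I\|>e^{-L}$.

We proceed by induction on $|S|$. The claim is clear if $S\cap I$ or $S\setminus I$ is empty, so we assume that both are nonempty. It is enough to show that any subsequence has a further subsequence along which $F_I$ is negligible. We can therefore assume that each $a_j$ is either negligible or such that $\|a_j\|\geq e^{-O(L)}$. If some $a_j$ is negligible, we remove this term and apply the induction hypothesis. Thus we assume that $\|a_j\|\geq e^{-O(L)}$ for all $j\in S$.

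Since $F$ is negligible, $I$ and its complement play symmetric roles, and we can assume that $|S\setminus I|\geq|S\cap I|$. Choose $l\in S\setminus I$, and let $G=a_le^{h_l}$. We have:
\begin{equation}\label{wronskian}
e^{-h_l}(F'G-FG')=\sum_{j\in S\setminus\{l\}}b_je^{h_j},\qquad b_j=a_j'a_l-a_ja_l'+a_ja_l(h_j-h_l)'.
\end{equation}
The $b_j$ are moderate, and this exponential sum is negligible by Fact 1.

\paragraph{Case 1: $|S|=2$.} Write $S=\{j,l\}$ and $h=h_j-h_l$. By \eqref{wronskian}, $b_j$ is negligible. By Fact 1, it is negligible on $|z|\leq2r$. By Fact 2, there is a circle $|z|=x$, with $r\leq x\leq2r$, on which $\log|a_j|$ and $\log|a_l|$ are both $O(L)$ in absolute value.

The logarithmic derivative of $a_je^h/a_l$ equals $b_j/(a_ja_l)$, and is therefore negligible on this circle. The length of the circle is $e^{O(L)}$. Hence the oscillation of $\log|a_j/a_l|+\mathrm{Re}\,h$ on the circle tends to zero, and the oscillation of $\mathrm{Re}\,h$ is $O(L)$. It follows that:
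$$
\frac{\Delta r^2}{2}\leq\frac{|h''(0)|\,x^2}{2}=\Big|\frac1\pi\int_0^{2\pi}\mathrm{Re}\,h(xe^{\mathrm{i}\theta})\,e^{-2\mathrm{i}\theta}\,d\theta\Big|=O(L).
$$
This contradicts \eqref{diverge}, so this case does not occur.

\paragraph{Case 2: $|S|\geq3$.} Then $|S\setminus I|\geq2$. The sum \eqref{wronskian} has $|S|-1$ terms. By the induction hypothesis, its partial sum over $I$, which is $e^{-h_l}(F_I'G-F_IG')$, is negligible. By Fact 1, it is negligible on $|z|\leq3$.

By Fact 2, there is a circle $|z|=x$, with $1\leq x\leq2$, on which $|G|\geq e^{-O(L)}$. On this circle, $(F_I/G)'$ is negligible. Let $c=F_I(x)/G(x)$, so that $|c|\leq e^{O(L)}$. By integration along the circle, $F_I/G-c$ is negligible on it, and so is $F_I-cG$. By the maximum principle, $F_I-cG$ is negligible on the unit disc.

Now $F_I-cG$ is an exponential sum with $|S\cap I|+1<|S|$ terms, and its partial sum over $I$ is $F_I$. A second application of the induction hypothesis shows that $F_I$ is negligible. \qed

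\end{document}
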